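\documentclass[12pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\C}{\mathcal{C}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\iid}{\stackrel{\mathrm{iid}}{\sim}}

\title[Mixtures of finite mixtures without the Dirichlet integral]{The partition distribution of a mixture of finite mixtures, without the Dirichlet integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A finite mixture with symmetric Dirichlet weights and a random number of components partitions the observations according to an explicit product formula. This formula is the main theorem of Miller and Harrison, and it allows samplers designed for Dirichlet process mixtures to be reused for such models. Its usual derivation expresses an integral over the simplex in gamma functions, all of which then cancel. In this note, we give a self-contained proof in which that integral is never evaluated. Integrating one monomial over the solid simplex, starting from each coordinate in turn, gives the conditional distribution of the next label, and multiplying these probabilities gives the theorem. The only integral computed is $\int_0^b u^{a-1}\,du$. The proof covers every prior on the number of components and every real Dirichlet parameter $\gamma>0$.
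\end{abstract}

\maketitle

\section{Introduction}
\label{section:intro}

When a mixture model is used to find groups in data, as in population genetics \citep{Pritchard_2000} or the study of gene expression \citep{Yeung_2001}, the number of groups is seldom known beforehand. One Bayesian response is to make the number of components random \citep{Nobile_1994,Richardson_1997}. \citet{Miller_2018} call the resulting model a mixture of finite mixtures (MFM). Their central result is a formula for the distribution of the partition that an MFM induces on the observations, from which they obtain a restaurant process and several sampling algorithms.

The aim of this note is to prove that formula by simpler means. The original proof is brief because its analytic work is done by the Dirichlet integral,
\begin{align}\label{equation:Dirichlet}
\int_\Delta \prod_{i=1}^k x_i^{a_i-1}\,d\sigma=\frac{\Gamma(a_1)\cdots\Gamma(a_k)}{\Gamma(a_1+\cdots+a_k)},
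\end{align}
where $\sigma$ is Lebesgue measure on the probability simplex $\Delta$. This is more than the theorem requires. It is enough to know the relative probabilities of the $k$ possible values of the next label, and one application of the power rule provides them. Starting from the unnormalized Dirichlet density, the whole proof takes two paragraphs. It involves no gamma or beta function, Jacobian determinant, or induction on the dimension, and it needs no theorem beyond Tonelli's.

The rest of this section compares the argument with earlier ones. Section \ref{section:model} specifies the model, and Section \ref{section:partitions} states the theorem and explains the idea. Section \ref{section:restaurant} records the restaurant process, and Section \ref{section:discussion} discusses the scope of the simplification. The proofs are in Appendix \ref{section:proofs}.

\subsection{Background: Earlier derivations of the partition distribution}
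\label{section:background}

For a fixed number of components, the partition belongs to the two-parameter Ewens--Pitman family \citep{Pitman_1996,Pitman_2006}. Its mixtures over the number of components were studied by \citet{Gnedin_2006} and \citet{Gnedin_2010}. The derivations known to us are of three kinds.

\subsubsection*{Integrating out the weights}
\citet{Miller_2018} use Equation \ref{equation:Dirichlet} to find the probability of a sequence of labels, reduce the gamma functions to rising factorials, and count the sequences that induce a given partition. Equation \ref{equation:Dirichlet} is in turn usually proved by a $k$-dimensional change of variables in a product of gamma integrals, or by induction on $k$ from Euler's beta--gamma identity. \citet{Argiento_2022} treat the larger class of weights formed by normalizing i.i.d.\ positive variables. Their formula is an integral involving Laplace transforms, which specializes to the MFM through the representation of Dirichlet weights by gamma variables.

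\subsubsection*{Urn schemes}
Once the labels are known to follow P\'olya's urn, the partition probabilities follow by multiplication \citep[see][Chapter 3]{Pitman_2006}. The second half of our proof is this standard calculation. However, the urn rule must first be established, and this is ordinarily done by computing the mean of a Dirichlet posterior from Equation \ref{equation:Dirichlet}. \citet{Nguyen_2023} gives short formal calculations that take the urn as their starting point; there, the link to Dirichlet weights goes through de Finetti's theorem and gamma function asymptotics.

\subsubsection*{Ranks}
When $\gamma=1$, the weights are the spacings of uniform points, and the urn rule follows from the symmetry of ranks. This argument descends from the billiard table of \citet{Bayes_1763}; see \citet[Proposition 5.2]{Gnedin_2026} for a recent version. Grouping spacings extends it to integer $\gamma$, but does not reach other values.

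\medskip

The closest precedent for the first half of our proof is \citet{Diaconis_1979}, who find posterior means under conjugate priors by showing that the derivative of the density integrates to zero. The idea of obtaining a mean without the normalizing constant is present there. Our version integrates a positive function, so there are no boundary terms or integrability conditions to check. Integrating monomials over the solid simplex goes back to \citet{Dirichlet_1839}, and the identity we use (Equation \ref{equation:key}) can also be read off from his formula. What we offer is the observation that its direct proof supplies all the analysis the theorem needs. For an elementary treatment of the corresponding problem for the Dirichlet process, see \citet{Miller_2019}.

\section{Model}
\label{section:model}

Fix $\gamma>0$, an integer $n\geq 1$, and any probability mass function $p_K$ on $\{1,2,\dotsc\}$. An MFM generates component labels by
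\begin{align}
& K\sim p_K,\notag\\
& \pi\mid K=k\ \sim\ \mathrm{Dirichlet}_k(\gamma,\dotsc,\gamma),\label{equation:model}\\
& Z_1,\dotsc,Z_n\mid K,\pi\ \iid\ \pi.\notag
\end{align}
The full model goes on to draw component parameters and observations, but these do not affect the distribution of the labels. We write $[m]=\{1,\dotsc,m\}$ and $Z_{1:m}=(Z_1,\dotsc,Z_m)$.

Only the definition of the Dirichlet distribution will be used. For a given $k$, let
$$\Delta=\Big\{x\in(0,\infty)^k:\sum_i x_i=1\Big\},\qquad S=\Big\{x\in(0,\infty)^k:\sum_i x_i<1\Big\}$$
be the probability simplex and the solid simplex beneath it. Let $\sigma$ be Lebesgue measure on $\Delta$ in any $k-1$ of the coordinates, or the unit point mass if $k=1$. (The choice of coordinates is immaterial: with the others held fixed, trading $x_i$ for $x_j=\text{const}-x_i$ preserves length.) Then $\mathrm{Dirichlet}_k(\gamma,\dotsc,\gamma)$ is the distribution with density $\kappa\prod_i x_i^{\gamma-1}$ with respect to $\sigma$. The value of the constant $\kappa>0$ will not be needed.

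\section{Exchangeable partition distribution}
\label{section:partitions}

Let $\C_m$ be the partition of $[m]$ in which $j$ and $j'$ share a part exactly when $Z_j=Z_{j'}$. Denote rising and falling factorials by $x^{(m)}=\prod_{j=0}^{m-1}(x+j)$ and $x_{(m)}=\prod_{j=0}^{m-1}(x-j)$. The following is Theorem 3.1 of \citet{Miller_2018}.

\begin{theorem}
\label{theorem:EPPF}
In the model of Equation \ref{equation:model}, every partition $\C$ of $[n]$ with $t$ parts satisfies
\begin{align}\label{equation:EPPF}
\P(\C_n=\C)=V_n(t)\prod_{c\in\C}\gamma^{(|c|)},
\qquad\text{where}\quad
V_n(t)=\sum_{k=1}^\infty\frac{k_{(t)}}{(\gamma k)^{(n)}}\,p_K(k).
\end{align}
\end{theorem}

The proof, given in Appendix \ref{section:proofs}, rests on the fact that $S$ is the region under $\Delta$ whichever coordinate is regarded as the height. Integrating $w(x)=\prod_\ell x_\ell^{a_\ell-1}$ in the $i$th direction multiplies it by $x_i/a_i$, so
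\begin{align}\label{equation:key}
\int_\Delta x_i\,w\,d\sigma=a_i\int_S w\,dx\qquad\text{for every } i\in[k].
\end{align}
When $w$ is the unnormalized posterior density of the weights, the left side is proportional to the probability that the next label is $i$. The integral on the right is the same for all $i$. Hence that probability is proportional to $a_i$, whatever the value of the integral may be.

These probabilities are then multiplied together. For instance, given $K=k\geq2$, the partition $\{\{1,3\},\{2\}\}$ has probability
$$\frac{k\gamma}{\gamma k}\cdot\frac{(k-1)\gamma}{\gamma k+1}\cdot\frac{\gamma+1}{\gamma k+2}
=\frac{k_{(2)}}{(\gamma k)^{(3)}}\,\gamma^{(2)}\gamma^{(1)}.$$

\section{Restaurant process}
\label{section:restaurant}

Samplers use the theorem in the following sequential form, which is Theorem 4.1 of \citet{Miller_2018} with the probabilities normalized.

\begin{corollary}
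\label{corollary:restaurant}
Let $n\geq2$. Given $\C_1,\dotsc,\C_{n-1}$, with $t=|\C_{n-1}|$, element $n$ joins a part $c\in\C_{n-1}$ or starts a new part with respective probabilities
$$(|c|+\gamma)\,\frac{V_n(t)}{V_{n-1}(t)}\qquad\text{and}\qquad\gamma\,\frac{V_n(t+1)}{V_{n-1}(t)}.$$
\end{corollary}

\section{Discussion}
\label{section:discussion}

For a reader who takes Equation \ref{equation:Dirichlet} or the urn rule for granted, the earlier proofs are already only a few lines long. The gain here is in the complete argument. The one substantial result on which those proofs depend is replaced by a one-variable integral, and the factors in Equation \ref{equation:EPPF} appear directly, with no gamma functions to introduce and cancel.

The assumption that $\gamma$ does not depend on $k$ enters only in the last step, when the product over parts is taken outside the sum. With a parameter $\gamma_k>0$ for each $k$, the same proof gives
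$$\P(\C_n=\C)=\sum_{k=1}^\infty p_K(k)\,\frac{k_{(t)}}{(\gamma_k k)^{(n)}}\prod_{c\in\C}\gamma_k^{(|c|)},$$
the partition formula of \citet[Theorem 2.1]{Fruhwirth_2021}. On the other hand, the argument relies on the density being a monomial, and it does not cover the general weights of \citet{Argiento_2022}.

\appendix

\section{Proofs}
\label{section:proofs}

\begin{proof}[Proof of Theorem \ref{theorem:EPPF}]
Fix $k$ with $p_K(k)>0$, and write $\P_k$ for probability given $K=k$. For $0\leq m<n$ and $z\in[k]^m$, put $a_i=\gamma+\#\{j\leq m:z_j=i\}$ and $w(x)=\prod_{\ell=1}^k x_\ell^{a_\ell-1}$. Then for each $i\in[k]$,
$$\P_k(Z_{1:m}=z,\ Z_{m+1}=i)=\kappa\int_\Delta x_i\,w\,d\sigma=a_i\cdot\kappa\int_S w\,dx.$$
The first equality is the definition of the model. For the second, integrate over $S$ in the variable $x_i$ first, by Tonelli's theorem: $x_i$ runs from $0$ to the value $b=1-\sum_{\ell\neq i}x_\ell$ at which $x$ reaches $\Delta$, and $a_i\int_0^b u^{a_i-1}\,du=b^{a_i}$. The factor $\kappa\int_S w\,dx$ is positive, is finite because the left side is a probability, and does not depend on $i$. Since $\sum_i a_i=\gamma k+m$, dividing by the sum over $i$ gives
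\begin{align}\label{equation:urn}
\P_k(Z_{m+1}=i\mid Z_{1:m}=z)=\frac{a_i}{\gamma k+m}.
\end{align}

Now let $\C$ have $t\leq k$ parts, and reveal the labels in order. Suppose that $Z_{1:m}$ induces the restriction of $\C$ to $[m]$, and that this restriction has $r$ parts. To continue to agree with $\C$, element $m+1$ must take the label of the earlier elements of its part, or one of the $k-r$ unused labels if there are no such elements. By Equation \ref{equation:urn}, it does so with probability
$$\frac{\gamma+s}{\gamma k+m}\quad\text{if its part has $s\geq1$ earlier elements},\qquad
\frac{(k-r)\,\gamma}{\gamma k+m}\quad\text{if it has none}.$$
These numbers do not depend on which labels were used, so $\P_k(\C_n=\C)$ is their product over $m=0,\dotsc,n-1$. The denominators give $(\gamma k)^{(n)}$, the factors $k-r$ give $k_{(t)}$, and each part $c$ contributes the remaining factors $\gamma(\gamma+1)\cdots(\gamma+|c|-1)$. Thus
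$$\P_k(\C_n=\C)=\frac{k_{(t)}}{(\gamma k)^{(n)}}\prod_{c\in\C}\gamma^{(|c|)}.$$
This also holds for $t>k$, when both sides are zero. Multiplying by $p_K(k)$ and summing over $k$ gives Equation \ref{equation:EPPF}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corollary:restaurant}]
Each $\C_m$ determines its predecessors, so the conditional probability of an extension of $\C_{n-1}$ is the ratio of Equation \ref{equation:EPPF} at $n$ to Equation \ref{equation:EPPF} at $n-1$. Adding $n$ to $c$ leaves $t$ parts and multiplies the product over parts by $|c|+\gamma$. Starting a new part gives $t+1$ parts and multiplies the product by $\gamma$.
\end{proof}

\end{document}
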